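# Inside or Outside the Square Root: Comparing Stabilizers for RMSProp and Adam under Generalized Smoothness and Affine Noise Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the position of Adam's stability constant affects convergence. The original method divides by $\sqrt v+\lambda$, while Zhang, Zhou and Zou (2025) divide by $\sqrt{v+\zeta}$ and regard the change as minor. We first show that the original update is an exact average of modified updates over a random $\zeta$. Descent inequalities that hold for the modified method for all $\zeta$ therefore pass to the original without loss. We then show that the converse fails. For any $\beta_1\le\beta_2$, there is a noiseless least-squares problem in four variables on which, for small stepsizes, the original Adam converges almost surely for every $\lambda$ and every initialization. On the same problem, for every $\zeta$, the modified Adam is trapped for an exponentially long time from an open set of initializations. Finally, we characterize when one stabilizer is at least as reliable as another: this holds if and only if it is an average of the other. The denominators $(v^{q/2}+\lambda^q)^{1/q}$ form a strict chain in this order.

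## 1 Introduction

RMSProp (Hinton et al., 2012) and Adam (Kingma & Ba, 2014) add a constant to their denominator to keep it away from zero. It can be added after the square root, as in the *original* Adam, or before it, as in the *modified* Adam. Zhang, Zhou and Zou (2025) proved an $\mathcal O(\epsilon^{-4})$ complexity for the modified method under coordinate-wise generalized smoothness and affine noise variance. They moved the constant to simplify the analysis, and reported experiments in which the two methods behave alike.

For $\zeta=\lambda^2$ the two denominators differ by a factor of at most $\sqrt2$, and they agree asymptotically for very small and very large gradients. One may therefore expect that, with small stepsizes, the two methods converge on the same problems.

In this paper, we show that they do not, and that the difference has a direction. The reason is the identity

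$$\frac1{\sqrt v+\lambda}=\int_0^1\frac{u\,du}{\sqrt{\lambda^2+(v-\lambda^2)u^2}}=\mathbb E\left[\frac1{\sqrt{v+\zeta}}\right],\qquad \zeta=\lambda^2(U^{-2}-1),\tag{1}$$

where $U$ is uniform on $(0,1)$. Our results are as follows.

- Averaging as in (1) is necessary and sufficient for one stabilizer to inherit the guarantees of another (Theorem 1).
- The inherited descent inequality gives convergence rates with fixed $\beta_1,\beta_2$ (Theorem 2).
- The original method can converge where the modified one fails, both under the assumptions of Zhang, Zhou and Zou (Theorem 3) and on least squares (Theorem 4).

### 1.1 Related work

#### 1.1.1 Stability Constants

The size of the constant is known to matter (Zaheer et al., 2018; Choi et al., 2019). Its position varies between software libraries and between analyses, as Table 1 shows. To our knowledge, no earlier result orders the two positions or separates them with respect to convergence.

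#### 1.1.2 Adaptive Optimizers

Reddi et al. (2018) showed that rare large gradients can make Adam drift uphill. Shi et al. (2020) and Zhang et al. (2022) related such failures to a problem-dependent threshold on $\beta_2$. Dereich & Jentzen (2024) identified the vector field that Adam follows for fixed $\beta_1,\beta_2$ and small stepsizes. We use their field and study how it depends on the denominator.

| Work | Constant | Type of result |
|---|---|---|
| Défossez et al. (2020) | inside | rate with bounded gradients |
| Zhang et al. (2022) | outside | convergence or divergence according to $\beta_2$ |
| Li et al. (2023); Jin et al. (2026) | outside | rates under generalized smoothness |
| Zhang, Zhou and Zou (2025) | inside | rate under generalized smoothness and affine variance |
| This paper | any stabilizer | characterization of dominance, and separations |

*Table 1: Position of the stability constant in analyses of Adam.*

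## 2 Preliminaries

We minimize a differentiable $f:\mathbb R^d\to\mathbb R$ using estimates $g(x,\xi)$ of $\nabla f(x)$ and i.i.d. samples $\xi_t$. Operations on vectors are coordinate-wise.

A **stabilizer** is a continuous function $\phi$ on $[0,\infty)^2$ that is nondecreasing in each argument, homogeneous of degree one, and satisfies $\phi(1,0)=\phi(0,1)=1$. It follows that

$$\max(s,\lambda)\le\phi(s,\lambda)\le\phi(1,1)\max(s,\lambda),\qquad \phi(cs,\lambda)\le c\,\phi(s,\lambda)\quad(c\ge1).\tag{2}$$

The main examples are $\phi_q(s,\lambda)=(s^q+\lambda^q)^{1/q}$ for $q>0$, and $\phi_\infty=\max$. The original Adam uses $\phi_1$. The modified Adam uses $\phi_2$, with $\zeta=\lambda^2$.

**Algorithm 1 (Adam with stabilizer $\phi$).** Given $x_1$, $m_0=0$, $v_0\ge0$ and $\eta,\lambda>0$, set $g_t=g(x_t,\xi_t)$ and

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad x_{t+1}=x_t-\frac{\eta\,m_t}{\phi(\sqrt{v_t},\lambda)}.$$

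Throughout, $0<\beta_2<1$ and $0\le\beta_1<\sqrt{\beta_2}$ are fixed. RMSProp is the case $\beta_1=0$. As in Zhang, Zhou and Zou (2025), there is no bias correction.

### 2.1 Technical Assumptions

A *problem* is a pair $(f,g)$ satisfying the following assumptions.

**Assumption 1.** $f^*=\inf f>-\infty$.

**Assumption 2 (Affine noise variance).** $\mathbb E g(x,\xi)=\nabla f(x)$ and $\mathbb E\|g(x,\xi)\|^2\le D_0+D_1\|\nabla f(x)\|^2$.

**Assumption 3 (Coordinate-wise $(L_0,L_1)$-smooth samples).** For all $i$ and $\xi$, and whenever $\|x-y\|\le1$,

$$|g_i(x,\xi)-g_i(y,\xi)|\le(L_0+L_1|g_i(x,\xi)|)\,\|x-y\|.$$

Write $P_i(x)=(\mathbb E g_i(x,\xi)^2)^{1/2}$. Assumption 2 is weaker than the coordinate-wise condition of Zhang, Zhou and Zou,

$$P_i(x)^2\le D_0+D_1(\partial_if(x))^2.\tag{3}$$

Unlike their smoothness condition, Assumption 3 concerns each sample, as in Wang et al. (2022).

We say that $\phi$ is **consistent** on a problem if, for every $\lambda>0$ and every $x_1$,

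$$\lim_{K\to\infty}\ \lim_{\eta\to0}\ \frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|=0,\qquad T=\lceil K/\eta\rceil.$$

The **mean field** is the expected update when the iterate is held at $x$:

$$H^{\phi,\lambda}(x)=\mathbb E\frac{M}{\phi(S,\lambda)},\qquad M=(1-\beta_1)\sum_{k\ge0}\beta_1^kg(x,\xi_k),\qquad S^2=(1-\beta_2)\sum_{k\ge0}\beta_2^kg(x,\xi_k)^2.$$

For $\kappa>0$ and $\nu\ge0$, we say that $\phi$ has **margin** $(\kappa,\nu)$ if

$$\langle\nabla f(x),H^{\phi,\lambda}(x)\rangle\ge\sum_{i=1}^d\frac{\kappa(\partial_if(x))^2-\nu}{\phi(P_i(x),\lambda)}\qquad\text{for all }x\text{ and all }\lambda>0.\tag{4}$$

An ideal method that knew the second moments $P_i^2$ would have margin $(1,0)$.

### 2.2 Challenges and Insights

**Challenge 1: comparable denominators need not give comparable drifts.** The mean field is a sum of terms of both signs. Reweighting them by factors of at most $\sqrt2$ can reverse its sign.

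*Insight 1: compare all values of the constant at once.* The mean field and both sides of (4) are linear in $1/\phi$. Identity (1) therefore applies to them exactly.

**Challenge 2: dependence between the two moving averages.** The joint law of $M$ and $S$ has no convenient form, which makes examples hard to construct.

*Insight 2: pad the data with zero gradients.* Each informative sample then acts almost alone. Momentum replaces $1/\phi$ by a geometric series of its dilations, and this operation is invertible.

**Challenge 3: concave sample losses.** Our scalar example needs samples whose gradient points uphill.

*Insight 3: use the other coordinates.* The gradient of a convex sample can have the wrong sign in most coordinates. The scalar example occurs exactly on the diagonal of a least-squares problem.

## 3 Comparison of Stabilizers

We call $\phi$ an **average** of $\tilde\phi$ if there is a probability measure $\pi$ on $(0,\infty)$ such that

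$$\frac1{\phi(s,\lambda)}=\int\frac{\pi(d\ell)}{\tilde\phi(s,\lambda\ell)}\qquad(s\ge0,\ \lambda>0).\tag{5}$$

By homogeneity and monotone convergence, it suffices to check (5) for $\lambda=1$ and $s>0$. Any positive measure satisfying it has mass one, as is seen by multiplying by $s$ and letting $s\to\infty$.

We call a problem **basic** in either of two cases:

- $d=1$ and $f$ is coercive;
- $f$ is strongly convex, each $g(\cdot,\xi)$ is affine, and (3) holds.

**Theorem 1.** *For any fixed $\beta_1,\beta_2$ and any stabilizers $\phi,\tilde\phi$, the following are equivalent.*

1. *$\phi$ is an average of $\tilde\phi$.*
2. *On every problem, every margin of $\tilde\phi$ is a margin of $\phi$.*
3. *On every basic problem, if $\tilde\phi$ is consistent then so is $\phi$.*

*For $\phi=\phi_q$ and $\tilde\phi=\phi_p$ with $p,q\in(0,\infty]$, these statements hold if and only if $q\le p$.*

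In this order, $\sqrt v+\lambda$ is strictly above $\sqrt{v+\zeta}$, which is strictly above $\max(\sqrt v,\lambda)$. The original Adam is itself strictly below $(v^{1/4}+\sqrt\lambda)^2$. The order does not depend on $\beta_1$ or $\beta_2$.

The full proof is in Appendix C.

*Proof sketch.* **Stage I:** averaging preserves (4) and the signs of the mean field. On basic problems, these signs determine consistency. **Stage II:** if (5) fails, a separating hyperplane gives a finite list of gradient values that distinguishes the two stabilizers. **Stage III:** padding turns this list into a finite sum of quadratics. ∎

The next result converts a margin into a rate. Let $\psi(a)=a^2/(1+a)$ and $\Delta=1+f(x_1)-f^*+\|\nabla f(x_1)\|$.

**Theorem 2.** *Suppose $\phi$ has margin $(\kappa,\nu)$, and fix $\lambda>0$. There are $\eta_0,C>0$, independent of $x_1$, $T$ and $\nu$, such that for $\eta\le\eta_0$,*

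$$\frac1T\sum_{t=1}^T\mathbb E\,\psi(\|\nabla f(x_t)\|)\le C\left(\frac{\Delta}{\eta T}+D_0\,\eta\log\frac1\eta+\nu\right).$$

The proof is in Appendix D. If $\nu=0$, Jensen's inequality gives $\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|\le\epsilon$ with $\eta\asymp\epsilon^2/\log(1/\epsilon)$ and $T=\mathcal O(\epsilon^{-4}\log(1/\epsilon))$. If also $D_0=0$, a constant stepsize gives $T=\mathcal O(\epsilon^{-2})$. In that case $\sum_t\mathbb E\psi(\|\nabla f(x_t)\|)<\infty$, so $\nabla f(x_t)\to0$ almost surely.

## 4 Separation of the Original and Modified Adam

In this section $\xi$ is uniform on $\{1,\dots,N\}$. A method is **trapped** in a set if, for some $c>0$ and all small $\eta$, its first $e^{c/\eta}$ iterates stay in that set with probability at least $1-e^{-c/\eta}$.

**Theorem 3.** *Let $\beta_1\le\beta_2$ and $N(1-\beta_2)\ge6000$. Let $g(x,\xi)=a_\xi x$, where*

$$(a_1,\dots,a_N)=(1,1,1,1,-4,-4,-4,16,0,\dots,0),$$

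*so that $f(x)=4x^2/N$.*

1. *The stabilizer $\phi_1$ has a margin $(\kappa,0)$. Hence, for every $\lambda$ and all small $\eta$, the original Adam converges to $0$ almost surely from every $x_1$.*
2. *There is $y>0$ such that, for every $\zeta>0$ and $x_1>y\sqrt\zeta$, the modified Adam is trapped in $[y\sqrt\zeta,\infty)$.*
3. *Replace $x$ in $g$ by its projection onto $[-y\sqrt\zeta,y\sqrt\zeta]$, so that $f$ is a Huber loss. Statement 1 remains true. For $x_1>y\sqrt\zeta$ and small $\eta$, the modified Adam has $f(x_t)\to\infty$ with probability at least $1-e^{-c/\eta}$.*

These problems satisfy all the assumptions of Zhang, Zhou and Zou (2025), with $L_1=D_0=0$ and $D_1=77N/16$. Three of their sample losses are concave. The next theorem removes this feature.

**Theorem 4.** *Let $\beta_1\le\beta_2$, and let $N$ be sufficiently large. Let $z_1,\dots,z_4\in\mathbb R^4$ be the four arrangements of $(8,-2,-2,-2)$, let $z_5=\dots=z_8=(\frac12,\frac12,\frac12,\frac12)$, and let $z_j=0$ for $j>8$. Consider*

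$$f(x)=\frac1{2N}\sum_{j=1}^N\langle z_j,x\rangle^2,\qquad g(x,\xi)=z_\xi\langle z_\xi,x\rangle.$$

1. *The stabilizer $\phi_1$ has a margin $(\kappa,0)$. Hence, for every $\lambda$ and all small $\eta$, the original Adam converges to the unique minimizer $0$ almost surely from every $x_1$.*
2. *There is a compact polytope $\mathcal K$ with nonempty interior and $0\notin\mathcal K$ such that, for every $\zeta>0$, the modified Adam started in the interior of $\sqrt\zeta\,\mathcal K$ is trapped in $\sqrt\zeta\,\mathcal K$.*

Both theorems cover RMSProp and the default pair $(\beta_1,\beta_2)=(0.9,0.999)$. The full proofs are in Appendices E and F.

*Proof sketch.* **Stage I:** without moving averages, the eight values give the original method the drift

$$\frac4{1+\ell}-\frac{12}{4+\ell}+\frac{16}{16+\ell}>0\qquad\text{for all }\ell=\lambda/x>0.$$

For the modified method, the corresponding sum at $\ell=4$ is $8/\sqrt{17}-3/\sqrt2<0$. **Stage II:** padding and momentum preserve both the positivity of the first drift and the existence of a scale at which the second is negative. **Stage III:** on the diagonal of the least-squares problem, every coordinate sees the same eight values. Off the diagonal, a tangent-line inequality gives descent for the original method, while the modified method is pushed back towards the diagonal. ∎

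## 5 Comparison with Existing Works

The analysis of Zhang, Zhou and Zou (2025) takes $1-\beta_2=\mathcal O(1/D_1)$, with $1-\beta_2\le1/(7D_1)$ for RMSProp. Theorem 3 applies whenever $1-\beta_2\ge28875/D_1$. It is therefore compatible with their result and, up to an absolute factor in $1-\beta_2$, covers the whole range that this condition excludes.

The counterexamples of Reddi et al. (2018), Zhang et al. (2022) and Heilman & Mohanty (2026) show that Adam can fail. A separation also requires global convergence of the other method on the same problem with the same $\beta_1,\beta_2$. Guarantees that take $\beta_2$ close to one, including the recent bounds of Jin et al. (2026) with $\beta_2=1-1/T$, do not provide this. Theorem 2 does. It builds on the viewpoint of Dereich & Jentzen (2024), and allows non-convex generalized-smooth objectives with only second moments of the noise.

Our results have three limitations.

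- The order compares guarantees that hold for all values of the constant. It does not compare the two methods at one tuned value.
- Margins transfer on every problem, but we prove that consistency transfers only on basic problems.
- The traps lie at gradients proportional to $\sqrt\zeta$, and the examples are constructed. We make no claim about typical training runs.

## 6 Conclusion

Moving Adam's stability constant under the square root changes the set of problems on which the method converges. The original update is an average of modified updates and inherits their margins, while the modified method can fail on least-squares problems that the original solves. Averaging characterizes this kind of dominance for all stabilizers. Whether consistency transfers on general multi-dimensional problems remains open.

## Appendix A. Lemmas on the Mean Field

Write $b=1-\beta_2$, $\rho=\sqrt{\beta_2}$, $\gamma=\beta_1/\rho<1$ and $H=H^{\phi,\lambda}$. Along the iterates, put

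$$s_t=\sqrt{v_t},\qquad u_t=m_t/\phi(s_t,\lambda),\qquad G_t=\nabla f(x_t),\qquad P_{t,i}=P_i(x_t).$$

Let $\mathbb E_t$ denote expectation given $\xi_1,\dots,\xi_{t-1}$. In Lemma 1 and Appendix D, the constants $c,C$ do not depend on $\eta,n,t,T,\nu$ or $x_1$.

As in Wang et al. (2023), the Cauchy–Schwarz inequality gives, for any real sequence,

$$\Big|(1-\beta_1)\sum_k\beta_1^ka_k\Big|\le B\Big(b\sum_k\beta_2^ka_k^2\Big)^{1/2},\qquad B=\frac{1-\beta_1}{\sqrt{b(1-\gamma^2)}}.\tag{6}$$

Thus $|m_{t,i}|\le Bs_{t,i}$ and $|u_{t,i}|\le B$. Moreover, if $|m|\le Bs$ and $|m'|\le Bs'$, then

$$\left|\frac m{\phi(s,\lambda)}-\frac{m'}{\phi(s',\lambda)}\right|\le\frac{|m-m'|+B|s-s'|}{\max(s,s',\lambda)}.\tag{7}$$

To see this, assume $s\ge s'$. By (2), $|m'|\big(\phi(s,\lambda)/\phi(s',\lambda)-1\big)\le B(s-s')$. Add $|m-m'|$ and divide by $\phi(s,\lambda)$.

The next lemma conditions on an earlier iterate, a standard device for dependent noise (see, e.g., Bhandari et al., 2018).

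**Lemma 1.** *$H$ is bounded and Lipschitz. If $n\ge1$, $n\eta B\sqrt d\le1$ and $\delta_t=\eta\sum_{k=t}^{t+n-1}\|u_k\|$, then*

$$|\mathbb E_tu_{t+n,i}-H_i(x_t)|\le C\left(\mathbb E_t\delta_t+\rho^{n/2}\,\frac{s_{t-1,i}+P_{t,i}}{1+|G_{t,i}|}+\frac{P_{t,i}}{\sqrt n\,|G_{t,i}|}\mathbf 1_{\{|G_{t,i}|>1\}}\right).$$

*Proof.* Drop the index $i$. Use the same samples at $x$ and $y$, where $\|x-y\|\le1$. By Assumption 3 and the triangle inequality, $S$ changes by at most $(L_0+L_1S)\|x-y\|$. By (6), $M$ changes by at most $B$ times this amount. Now (7) shows that $H$ is Lipschitz, and (6) shows that it is bounded.

Next, form $(M,S)$ at $x_t$ from the samples $\xi_{t+n},\dots,\xi_t$, followed by fresh independent samples. Then $u=M/\phi(S,\lambda)$ has conditional mean $H(x_t)$. Let $\tilde S$ be the analogue of $S$ formed from the fresh samples alone, so that $\mathbb E_t\tilde S\le P_t$. The same argument gives $|s_{t+n}-S|\le\varepsilon$ and $|m_{t+n}-M|\le B\varepsilon$, where

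$$\varepsilon=(L_0+L_1S)\delta_t+\rho^n(s_{t-1}+\tilde S).$$

By (7) and the boundedness of the updates,

$$|u_{t+n}-u|\le C\delta_t+C\min\left\{1,\frac{\rho^n(s_{t-1}+\tilde S)}{1+S}\right\}.$$

If $|G_t|\le1$, the claim follows by taking expectations.

Suppose $|G_t|>1$, and consider the mean of the $\lceil n/2\rceil$ most recent gradients used in $M$. By Markov's inequality, it is within $|G_t|/2$ of $G_t$ except with probability at most $3P_t/(\sqrt n|G_t|)$. Outside this exceptional event, one of these gradients has magnitude at least $|G_t|/2$, so $S\ge\sqrt b\,\rho^{n/2}|G_t|/2$. Splitting the expectation over the two events proves the claim. ∎

Define $Z_t=u_{t+n}-\mathbb E_tu_{t+n}$. These vectors are bounded, and $Z_t$ is determined by $\xi_1,\dots,\xi_{t+n}$. They therefore form a martingale difference sequence along each residue class modulo $n+1$.

**Lemma 2.** *Let $\dot X=-H(X)$ with $X(0)=x_1$. For fixed $K$ and $T=\lceil K/\eta\rceil$,*

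$$\lim_{\eta\to0}\frac1T\sum_{t=1}^T\mathbb E\|G_t\|=\frac1K\int_0^K\|\nabla f(X(\tau))\|\,d\tau.$$

*Proof.* Take $n=\lceil\eta^{-1/2}\rceil$. Up to time $T+n$ the iterates lie in a fixed ball, so $P_{t,i}$ and $\mathbb Es_{t,i}$ are bounded. Lemma 1 gives $\mathbb E\|\mathbb E_tu_{t+n}-H(x_t)\|\to0$ uniformly in $t\le T$.

Since $Z_k$ and $Z_l$ are uncorrelated for $|k-l|>n$, we have $\mathbb E\|\eta\sum_{k\le t}Z_k\|^2=\mathcal O(n\eta)$. Shifting the index in $\eta\sum_{k\le t}u_k$ by $n$ changes the sum by $\mathcal O(n\eta)$. Hence

$$x_{t+1}=x_1-\eta\sum_{k\le t}H(x_k)+o(1)$$

in $L^1$, uniformly in $t\le T$. Gronwall's inequality gives $\max_{t\le T}\mathbb E\|x_t-X(\eta t)\|\to0$. Finally, $\nabla f$ is Lipschitz on the ball by Assumptions 2 and 3. ∎

**Lemma 3.** *On a basic problem, $\phi$ is consistent if and only if $\partial_if(x)\,H_i^{\phi,\lambda}(x)>0$ for all $\lambda,i,x$ with $\partial_if(x)\ne0$.*

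*Proof.* Suppose the sign condition holds. Then $f(X)$ is nonincreasing and $X$ stays in a compact set. On the part of this set where $\|\nabla f\|\ge\epsilon$, the rate of decrease has a positive lower bound. So $X$ spends only a finite time there, and Lemma 2 gives consistency.

Conversely, assume consistency. By Lemma 2, every zero of $H$ is a stationary point of $f$. We claim that $H_i(x)\ne0$ whenever $\partial_if(x)\ne0$. For $d=1$ this is the preceding statement.

In the affine case, $\nabla f$ is an affine bijection, so we can write

$$g_i(x,\xi)=\sum_jA_{ij}(\xi)\,\partial_jf(x)+\varepsilon_i(\xi).$$

For $j\ne i$, let $\partial_jf\to\infty$ while the other partial derivatives stay zero. Then (3) forces $A_{ij}=0$ almost surely. Thus $H_i(x)=h_i(\partial_if(x))$ for some function $h_i$.

Let $x^*$ be the minimizer. The time average of $\|X-x^*\|$ tends to zero, so $(X(0)-X(K))/K\to H(x^*)$. A nonzero limit would make $\|X(K)\|$ grow linearly, so $h_i(0)=0$ for all $i$. If $h_i(y)=0$ for some $y\ne0$, the point with $\nabla f=ye_i$ would be a nonstationary zero of $H$. This proves the claim.

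By dominated convergence, $H_i^{\phi,\lambda}(x)$ is continuous in $\lambda$, and $\lambda H_i^{\phi,\lambda}(x)\to\partial_if(x)$ as $\lambda\to\infty$. Since it never vanishes, it has the sign of $\partial_if(x)$. ∎

## Appendix B. Lemmas on Finite Sums

For $s>0$ define

$$\Phi(s,\ell)=\sum_{k\ge0}\frac{\beta_1^k}{\phi(\rho^ks,\ell)},\qquad\text{so that}\qquad\frac1{\phi(s,\ell)}=\Phi(s,\ell)-\beta_1\Phi(\rho s,\ell).\tag{8}$$

By (2), each term of the series is at most $\gamma$ times the previous one. Put $\sigma(a)=a\,\Phi(|a|,\lambda/\sqrt b)$, with $\sigma(0)=0$, and let $c_N=(1-\beta_1)/(N\sqrt b)$.

**Lemma 4 (Padding).** *Suppose $g_i(x,\xi)$ is uniform on a list $a_1,\dots,a_J,0,\dots,0$ of length $N$. Then*

$$H_i(x)=c_N\sum_{j:\,a_j\ne0}(1-\varepsilon_j)\,\sigma(a_j),\qquad0\le\varepsilon_j\le\frac1N\left(\frac{J\gamma}{1-\gamma}+\frac{\sum_la_l^2}{b\,a_j^2}\right).$$

*Proof.* Let $A_k=g_i(x,\xi_k)$, $Y_k=\sum_{l\ne k}\beta_2^{l-k}A_l^2$ and $\ell=\lambda/\sqrt b$. Expand $M$ and condition its $k$-th term on $A_k$. This gives the stated formula, where $1-\varepsilon_j$ is the weighted average over $k$ of

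$$\mathbb E\frac{\phi(\rho^k|a_j|,\ell)}{\phi\big(\rho^k\sqrt{a_j^2+Y_k},\ell\big)},\qquad\text{with weights }w_k=\frac{\beta_1^k}{\phi(\rho^k|a_j|,\ell)}.\tag{9}$$

By (2), the ratio lies between $1-\min(1,Y_k/a_j^2)$ and $1$. Treating $l<k$ by a union bound and $l>k$ by expectation gives

$$\mathbb E\min(1,Y_k/a_j^2)\le\frac{kJ}N+\frac{\sum_la_l^2}{Nb\,a_j^2}.$$

Finally, $w_{k+1}\le\gamma w_k$ implies $\sum_kkw_k\le\frac\gamma{1-\gamma}\sum_kw_k$. ∎

For a scalar problem $g(x,\xi)=a_\xi x$ with $\sum_ja_j>0$, the field $H$ is odd. By homogeneity, for $x>0$,

$$H(x)=c_N\sum_{j:\,a_j\ne0}(1-\varepsilon_j)\,a_j\Phi(|a_j|,\ell),\qquad\ell=\frac\lambda{x\sqrt b}.\tag{10}$$

Here $f'(x)/\phi(P(x),\lambda)\le C/(1+\ell)$, with $C$ independent of $x$ and $\lambda$. Therefore $\phi$ has a margin $(\kappa,0)$ whenever $\inf_\ell(1+\ell)H>0$.

**Lemma 5 (Trapping).** *Suppose $\|g(x,\xi)\|\le C(1+\|x\|)$. Let $\mathcal K=\bigcap_l\{x:\langle w_l,x\rangle\le\alpha_l\}$ be a compact polytope, or a half-line if $d=1$. Suppose $\langle w_l,H\rangle>0$ on the $l$-th face for every $l$. Then Adam started in the interior of $\mathcal K$ is trapped in $\mathcal K$.*

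*Proof.* By compactness, choose $r,c>0$ such that $\langle w_l,H\rangle\ge2c$ on each slab

$$\mathcal K_l=\mathcal K\cap\{\langle w_l,x\rangle\ge\alpha_l-r\},$$

and such that $x_1$ lies in no slab. For small $\eta$, steps have length at most one, so $\|s_{t-1}\|\le C(1+\|x_t\|)$. By Lemma 1 we can fix $n$ such that, for all small $\eta$, $\langle w_l,\mathbb E_tu_{t+n}\rangle\ge c$ whenever $x_t\in\mathcal K_l$.

A first exit through face $l$ is preceded by a run of $h$ consecutive iterates in $\mathcal K_l$, over which $\langle w_l,x_t\rangle$ rises by at least $r/2$. Thus $h\ge c_1/\eta$. Summing over the run gives, for small $\eta$,

$$\sum_t\langle w_l,u_{t+n}\rangle\le-\frac r{2\eta}+\mathcal O(n)\le0,\qquad\text{so}\qquad\sum_t\langle w_l,Z_t\rangle\le-ch.$$

For a fixed interval of $h$ times, Azuma's inequality on each residue class bounds the probability of the last event by $(n+1)e^{-c_2h}$. Sum over $l$, over $h\ge c_1/\eta$, and over the start of the run. The probability of an exit by time $T$ is then at most $CTe^{-c_3/\eta}$, which proves the lemma. ∎

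## Appendix C. Proof of Theorem 1

**Stage I: statement 1 implies statements 2 and 3.** Updates are bounded, so (5) and Fubini's theorem give

$$H^{\phi,\lambda}=\int H^{\tilde\phi,\lambda\ell}\,\pi(d\ell).$$

Integrating (4) against $\pi$ proves statement 2. Integrating the sign condition of Lemma 3 proves statement 3.

**Stage II: separation when statement 1 fails.** The argument is modelled on the comparison of experiments of Blackwell (1953). Define $\tilde\Phi$ from $\tilde\phi$ by (8), and set $k_\ell(s)=(1+\ell)\tilde\Phi(s,\ell)$. For each $s>0$, this function of $\ell$ extends continuously to $[0,\infty]$, with

$$k_0(s)=\frac1{(1-\gamma)s},\qquad k_\infty(s)=\frac1{1-\beta_1},\qquad k_\ell(1)\ge\frac1{\tilde\phi(1,1)}.$$

Let $\mathcal C$ be the convex cone of functions $\int k_\ell\,\mu(d\ell)$, where $\mu$ is a finite positive measure on $[0,\infty]$. The value at $s=1$ bounds the mass of $\mu$. By weak compactness, $\mathcal C$ is therefore closed in the topology of pointwise convergence.

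Suppose $\Phi(\cdot,1)\in\mathcal C$. The inversion formula in (8) gives

$$\frac1{\phi(s,1)}=\frac{\mu\{0\}}s+\mu\{\infty\}+\int_{(0,\infty)}\frac{(1+\ell)\,\mu(d\ell)}{\tilde\phi(s,\ell)}.$$

Letting $s\to0$ and $s\to\infty$ shows that both atoms vanish. Then (5) holds, a contradiction.

Thus $\Phi(\cdot,1)\notin\mathcal C$. In this topology, continuous linear functionals are finite combinations of point evaluations. The Hahn–Banach theorem gives points $s_j>0$ and reals $\alpha_j$ with

$$\sum_j\alpha_j\Phi(s_j,1)<0\le\min_\ell\sum_j\alpha_jk_\ell(s_j).$$

Adding a small positive coefficient at $s=1$ makes both inequalities strict. After a small perturbation and a rescaling, every $\alpha_j/s_j$ is an integer. Form a list containing $|\alpha_j|/s_j$ copies of $\operatorname{sign}(\alpha_j)s_j$. Its entries $a$ satisfy

$$\sum_aa\,\Phi(|a|,1)<0<\min_\ell\sum_aa\,k_\ell(|a|).$$

Taking $\ell=\infty$ shows that $\sum_aa>0$.

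**Stage III: padding.** Pad this list with zeros and let $g(x,\xi)=a_\xi x$. This is a basic problem. The errors in (10) tend to zero uniformly in $\ell$ as $N\to\infty$. For large $N$, $\tilde\phi$ therefore has a margin $(\kappa,0)$, and it is consistent by Lemma 3. In contrast, $H^{\phi,\lambda}(x)<0$ at $x=\lambda/\sqrt b$. So $\phi$ has no margin $(\kappa,0)$ and is not consistent. Statements 2 and 3 both fail.

**The family $\phi_q$.** Let $q<p$. We start from

$$\frac{\Gamma(1+1/q)}{\phi_q(s,1)}=\int_0^\infty e^{-(sy)^q}e^{-y^q}\,dy.$$

For $p<\infty$, there is a positive stable variable $W$ of index $q/p$ with $\mathbb Ee^{-Wy^p}=e^{-y^q}$ for $y\ge0$ (Feller, 1971). With independent copies $W_1,W_2$, the integral equals

$$\Gamma(1+1/p)\;\mathbb E\frac{W_1^{-1/p}}{\phi_p\big(s,(W_2/W_1)^{1/p}\big)}.$$

For $p=\infty$, take instead $\mathbb P(W>y)=e^{-y^q}$. The integral then equals $\mathbb E[W_1/\phi_\infty(s,W_1/W_2)]$. In both cases (5) follows.

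Conversely, suppose $p<q$ and $\phi_q$ is an average of $\phi_p$. Subtracting (5) from its value at $s=0$ gives

$$1-\frac1{\phi_q(s,1)}=\int\left(\frac1\ell-\frac1{\phi_p(s,\ell)}\right)\pi(d\ell).$$

Divide by $s^p$ and let $s\to0$. The left side tends to zero. By Fatou's lemma, the lower limit of the right side is at least $p^{-1}\int\ell^{-p-1}\pi(d\ell)>0$, a contradiction. ∎

## Appendix D. Proof of Theorem 2

The function $\psi$ is convex and increasing. For $a,a'\ge0$ and $c\ge1$ it satisfies

$$\psi(ca)\le c^2\psi(a),\qquad\psi(a)\le\min(a,a^2)\le2\psi(a),\qquad\frac{a\,a'}{1+a'}\le\psi(a)+\psi(a').\tag{11}$$

Let $U_t=\sum_i\psi(P_{t,i})$ and $V_t=\sum_i\psi(s_{t,i})$. Since $|u_{k,i}|\le Cs_{k,i}/(1+s_{k,i})$, we have, for all $t$ and $k$,

$$\|u_k\|^2\le CV_k,\qquad P_{t,i}\|u_k\|\le C(U_t+V_k).\tag{12}$$

Also $s_t\le\rho^ts_0+\sum_{k=0}^{t-1}\rho^k|g_{t-k}|$ and $\mathbb E_t\psi(|g_{t,i}|)\le2\psi(P_{t,i})$. Convexity and (11) then give

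$$\sum_{t=0}^T\mathbb EV_t\le C+C\sum_{t=1}^T\mathbb EU_t.\tag{13}$$

By Assumption 3, whenever $\|x-y\|\le1$,

$$|\partial_if(x)-\partial_if(y)|+|P_i(x)-P_i(y)|\le C(1+P_i(x))\|x-y\|.\tag{14}$$

Take $n=\lceil2\log\eta/\log\rho\rceil$, so that $\rho^{n/2}\le\eta$. For small $\eta$ we have $n\eta B\sqrt d\le1$. From (12), (14) and the boundedness of $u_t$,

$$\eta\langle G_t,u_t\rangle\le f(x_t)-f(x_{t+1})+C\eta^2(U_t+V_t),$$

$$|\langle G_{t+n}-G_t,u_{t+n}\rangle|\le C\eta\sum_{k=t}^{t+n-1}(U_t+V_k+V_{t+n}).$$

Multiply the bound of Lemma 1 by $|G_{t,i}|$, and use $|G_{t,i}|\le P_{t,i}$, (11) and (12). By Assumption 2, $P_{t,i}\le C\psi(\|G_t\|)$ when $|G_{t,i}|>1$. Therefore

$$|\mathbb E\langle G_t,u_{t+n}-H(x_t)\rangle|\le C\eta\sum_{k=t-1}^{t+n-1}\mathbb E(U_t+V_k)+\frac C{\sqrt n}\,\mathbb E\psi(\|G_t\|).$$

Apply the first of these three bounds at time $t+n$, combine it with the other two, sum over $t\le T$, and use (13). Writing $\Psi=\sum_{t\le T}\mathbb E\psi(\|G_t\|)$, we obtain

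$$\sum_{t=1}^T\mathbb E\langle G_t,H(x_t)\rangle\le\frac{\mathbb Ef(x_{n+1})-f^*}\eta+Cn\eta\Big(1+\sum_{t=1}^{T+n}\mathbb EU_t\Big)+\frac{C\Psi}{\sqrt n}.$$

Iterates at most $n$ steps apart are within distance one. By (14), $f(x_{n+1})-f^*\le C\Delta$ and $U_t\le C(1+U_{\max(1,t-n)})$. Assumption 2 gives $U_t\le C(D_0+\psi(\|G_t\|))$. Hence

$$\sum_{t\le T+n}\mathbb EU_t\le C(n\Delta+D_0T+\Psi).$$

By (2), (4) and Assumption 2, $\langle G_t,H(x_t)\rangle\ge c\,\psi(\|G_t\|)-d\nu/\lambda$. Since $n^2\eta\le C/\eta$, we conclude that

$$c\Psi\le\frac{C\Delta}\eta+CT(D_0n\eta+\nu)+C\big(n\eta+n^{-1/2}\big)\Psi.$$

The quantity $\Psi$ is finite because the steps are bounded. For small $\eta$, the last term can be absorbed into the left side. Dividing by $T$ completes the proof. ∎

## Appendix E. Proof of Theorem 3

Here $J=8$ and $\sum_ja_j^2=308$. Since $\beta_1\le\beta_2$, we have $\gamma\le\rho$ and $\gamma/(1-\gamma)\le2/b$. Lemma 4 gives $\varepsilon_j\le(16+308/a_j^2)/6000$. This is at most $0.054$ for the positive entries and less than $0.01$ for the negative entries.

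Let $\Pi_+=4\Phi(1,\ell)+16\Phi(16,\ell)$ and $\Pi_-=12\Phi(4,\ell)$. By (10), for $x>0$,

$$0.946\,\Pi_+-\Pi_-\ \le\ H(x)/c_N\ \le\ \Pi_+-0.99\,\Pi_-.\tag{15}$$

**Statement 1.** We have $(1+\ell)(16+\ell)=(4+\ell)^2+9\ell\le\frac{25}{16}(4+\ell)^2$. Therefore

$$\frac4{1+\ell}+\frac{16}{16+\ell}=\frac{20(4+\ell)}{(1+\ell)(16+\ell)}\ge\frac{16}{15}\cdot\frac{12}{4+\ell}.$$

By homogeneity this applies to every term of (8). For $\phi_1$ it follows that

$$\Pi_+\ge\tfrac{16}{15}\,\Pi_-.\tag{16}$$

By (15), $H(x)/c_N\ge0.009\cdot12/(4+\ell)$. This gives a margin $(\kappa,0)$, and Theorem 2 applies with $D_0=0$.

**Statement 2.** Define

$$F(\ell)=\frac4{\sqrt{1+\ell^2}}+\frac{16}{\sqrt{256+\ell^2}}-\frac{11.88}{\sqrt{16+\ell^2}},\qquad F_\theta(\ell)=\sum_{k\ge0}\theta^kF(\ell\rho^{-k}).$$

For $\phi_2$ we have $\Pi_+-0.99\,\Pi_-=F_\gamma(\ell)$. Suppose $F_\gamma\ge0$ on $(0,\infty)$. Comparing the coefficients of $F(\ell\rho^{-k})$ gives

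$$F_\rho(\ell)=F_\gamma(\ell)+(\rho-\gamma)\sum_{k\ge1}\rho^{k-1}F_\gamma(\ell\rho^{-k})\ge0.$$

Integrate against $\ell^{-2}$, substituting $u=\ell\rho^{-k}$ in the $k$-th term of the series defining $F_\rho$:

$$0\le\int_{\sqrt5}^{\sqrt5/\rho}\frac{F_\rho(\ell)}{\ell^2}\,d\ell=\int_{\sqrt5}^\infty\frac{F(u)}{u^2}\,du.$$

Now $\int_w^\infty u^{-2}(a^2+u^2)^{-1/2}du=1/\big(w(\sqrt{a^2+w^2}+w)\big)$. Hence $\sqrt5$ times the last integral equals

$$\frac4{\sqrt6+\sqrt5}+\frac{16}{\sqrt{261}+\sqrt5}-\frac{11.88}{\sqrt{21}+\sqrt5}<0.854+0.870-1.742<0,$$

a contradiction. So $F_\gamma(\ell_*)<0$ for some $\ell_*>0$.

Set $y=1/(\ell_*\sqrt b)$. By (15), $H(y\sqrt\zeta)<0$. Lemma 5 applies to the half-line $[y\sqrt\zeta,\infty)$.

**Statement 3.** The law of the new $g(x,\xi)$ is that of the quadratic problem at the projection of $x$. The margin of $\phi_1$ is therefore unchanged.

For $\phi_2$, the field $H$ is a negative constant on $[y\sqrt\zeta,\infty)$, and the stochastic gradients are bounded. By Lemma 1, for a suitable fixed $n$ and all small $\eta$, we have $\mathbb E_tu_{t+n}\le-c$ on this whole half-line.

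The argument of Lemma 5 now applies with the run starting at time $1$, so no union bound over starting times is needed. The probability of ever leaving the half-line is at most $Ce^{-c'/\eta}$. Moreover, $\sum_{k\le t}Z_k=o(t)$ almost surely, by Azuma's inequality and the Borel–Cantelli lemma. On the event of no exit, it follows that $\liminf_tx_t/t\ge c\eta$, and so $f(x_t)\to\infty$. ∎

## Appendix F. Proof of Theorem 4

Write $z_j=10e_j-2\cdot\mathbf 1$ for $j\le4$. Put $r_j=\langle z_j,x\rangle$, $\bar r=\frac14\sum_{j\le4}r_j$ and $R=\max_{j\le4}|r_j|$. Direct calculation gives

$$r_5=\dots=r_8=\bar r,\qquad N\partial_if(x)=10r_i-6\bar r.$$

The matrix $N\nabla^2f$ has eigenvalues $8,100,100,100$. So Assumptions 1–3 hold with $D_0=L_1=0$.

**Stage I: the mean field of the original Adam.** Let $x\ne0$. We claim that there are $\omega_j\in[0,1]$, independent of $i$ and with $\omega_5=\dots=\omega_8$, such that

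$$H_i(x)=c_N\sum_{j\le8}(\omega_j+o(1))\,\sigma(z_{ji}r_j),\qquad\omega_j=1\ \text{ if }|r_j|\ge R/40.\tag{17}$$

Here $o(1)$ refers to $N\to\infty$ and is uniform in $x$ and $\lambda$.

Fix $k$ in (9), with $a_j=z_{ji}r_j\ne0$. Outside an event of probability at most $8k/N$, we have $Y/4\le Y_k\le64Y$, where

$$Y=\sum_{l>k}\beta_2^{l-k}r_{\xi_l}^2.$$

The law of $Y$ depends on neither $i$ nor $k$. Let $\tau=\max(r_j^2,\lambda^2/b)$. Outside the same event, the ratio in (9) is at least $1-16\sqrt{Y/\tau}$ and at most $18\rho^{-k}\sqrt{\tau/Y}$.

For $K>1$, the sum of those terms of $Y$ that are smaller than $K\tau$ has expectation at most $8K\tau/(Nb)$. Markov's inequality gives

$$\mathbb P(\tau/K<Y<K\tau)\le\frac{8K^2}{Nb}.$$

Letting $N\to\infty$ and then $K\to\infty$ shows that the expectation in (9) equals $\mathbb P(Y\le\tau)+o(1)$. The normalized weights have uniformly geometric tails, so the same holds for the weighted average over $k$.

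Take $\omega_j=\mathbb P(Y\le\tau)$. Since $1-\omega_j\le8R^2/(Nb\,r_j^2)$, we may replace $\omega_j$ by $1$ when $|r_j|\ge R/40$. This proves (17).

**Stage II: descent for the original Adam.** For $\phi_1$, the function $\sigma$ is odd and increasing. On $[0,\infty)$, $\sigma$ is concave and $a\sigma(a)$ is convex. In particular $|\sigma(z_{ji}r_j)|\le8\sigma(R)$. By (17),

$$\frac N{c_N}\langle\nabla f,H\rangle=Q+o(1)\,R\sigma(R),$$

where

$$Q=64\,\omega_5\,\bar r\,\sigma(\bar r/2)+\sum_{j\le4}\omega_j\Theta(r_j),\qquad\Theta(r)=(10r-6\bar r)\sigma(8r)+(10r-22\bar r)\sigma(2r).$$

We show that $Q\ge cR\sigma(R)$ for an absolute constant $c>0$. By symmetry, assume $\bar r\ge0$.

*Case 1: $\bar r\le R/20$.* We have $\Theta(r)\ge0$ unless $0<r<2.2\bar r$. In that interval $8r\le R$, so $\Theta(r)\ge-28\bar r\sigma(R)$. An index with $|r_j|=R$ has $\omega_j=1$ and contributes at least $(20R-28\bar r)\sigma(R)$. Thus

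$$Q\ge(20R-112\bar r)\sigma(R)\ge14R\sigma(R).$$

*Case 2: $\bar r>R/20$.* Put $\theta=r/\bar r$. Then $\Theta(r)/(10\bar r)$ is the sum of two functions of the form $(\theta-\mu)\chi(\theta)$. The first has $\mu=0.6$ and $\chi(\theta)=\sigma(8\bar r\theta)$. The second has $\mu=2.2$ and $\chi(\theta)=\sigma(2\bar r\theta)$.

For either function, the tangent line at $\theta=1$ is

$$\mathcal L(\theta)=(\theta-\mu)\chi(1)+(1-\mu)(\theta-1)\chi'(1).$$

Since $0\le\chi'(1)\le\chi(1)$,

$$\mathcal L(\theta)\le\chi(1)\max\{\theta-\mu,\ (2-\mu)\theta-1\}.$$

In particular, $\mathcal L\le0$ on $[-5,\frac12]$. We now check that $(\theta-\mu)\chi(\theta)\ge\mathcal L(\theta)$ for all $\theta$.

- For $\theta\ge0$, this follows from convexity.
- For $-5\le\theta<0$, the left side is nonnegative.
- For $\theta<-5$, the left side is at least $|\theta|\chi(1)\ge\mathcal L(\theta)$.

Let $\theta_j=r_j/\bar r$. If $\omega_j\ne1$, then $|\theta_j|<\frac12$ and so $\mathcal L(\theta_j)\le0$. Hence $\omega_j(\theta_j-\mu)\chi(\theta_j)\ge\mathcal L(\theta_j)$ for every $j\le4$. The $\theta_j$ have mean one, and $\omega_5=1$. Therefore

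$$Q\ge16\bar r\,\big[4\sigma(\bar r/2)+\sigma(8\bar r)-3\sigma(2\bar r)\big]\ge\tfrac{16}5\,\bar r\,\sigma(2\bar r)\ge cR\sigma(R).$$

The second inequality is (16), and the third uses concavity.

Now fix a large $N$. Since $\sigma(R)\ge R/(R+\lambda/\sqrt b)$, both cases give

$$\langle\nabla f,H\rangle\ge\frac{c'R^2}{R+\lambda}\qquad\text{for all }x\text{ and }\lambda.$$

Also $|\partial_if|\le16R/N$ and $P_i\ge R/\sqrt N$. Thus (4) holds with $\nu=0$ and some $\kappa>0$. Theorem 2 proves statement 1.

**Stage III: a trap for the modified Adam.** By homogeneity of the mean field, it suffices to construct $\mathcal K$ for $\zeta=1$. On compact sets where no $r_j$ with $j\le8$ vanishes, Lemma 4 shows that $H/c_N$ converges uniformly, as $N\to\infty$, to

$$H_i^\infty(x)=4\sigma(\bar r/2)-\sum_{j\le4}\sigma(2r_j)+\big[\sigma(8r_i)+\sigma(2r_i)\big].$$

At $x=y\mathbf 1$, every coordinate of $H^\infty$ equals $4\sigma(y)-3\sigma(4y)+\sigma(16y)$. By Appendix E, this is negative at some $y_1>0$. It tends to $2/(1-\gamma)$ as $y\to\infty$, so it is positive at some $y_2>y_1$. Define

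$$\mathcal K=\Big\{x:\ y_1\le\tfrac14\textstyle\sum_ix_i\le y_2,\quad x_i-x_j\le\delta\ \text{ for all }i\ne j\Big\}.$$

Choose $\delta>0$ small. Then $r_1,\dots,r_8$ are positive on $\mathcal K$. By continuity, $\sum_iH_i^\infty$ is negative on the face at $y_1$ and positive on the face at $y_2$.

On the face $x_i-x_j=\delta$ we have $r_i-r_j=10\delta$. Since $\sigma$ is strictly increasing, $H_i^\infty-H_j^\infty>0$ there.

These strict inequalities hold on compact sets, so they also hold for $H$ when $N$ is large. Lemma 5, applied to $\sqrt\zeta\,\mathcal K$, proves statement 2. ∎
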